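# The worst-case cost of arbitrarily tight interval and αBB bounds is polylogarithmic in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** Rigorous αBB bounds rest on interval arithmetic, whose accuracy depends on how a function is written. We determine, up to the exponent, the worst-case number of operations in an expression whose natural interval extension is accurate to $\epsilon$ on every sub-box of the unit cube. The dimension $N\ge3$ is fixed, arithmetic is exact, and common subexpressions are counted once. We first construct a $C^\infty$ function that needs at least $(\log 1/\epsilon)^{1/3-o(1)}$ operations, even if every real function of at most $N-1$ arguments is admitted as an operation with exactly computed range. Thus no fixed number of such transformations can be tuned to give arbitrarily tight bounds, and Kolmogorov's superposition theorem has neither an interval nor a monotone analogue. We then show that $O(\log^{2N}1/\epsilon)$ operations suffice for every Lipschitz function. For an analytic function, polylogarithmically many sums, affine maps, minima and maxima suffice. Corresponding lower and upper bounds hold on sub-optimal boxes when αBB is applied to an increasing transformation of a $C^2$ objective and $\boldsymbol\alpha$ is derived from an interval Hessian.

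**Keywords** αBB · Subenergy · Interval arithmetic · Dependency problem · Superposition

## 1 Introduction

We consider rigorous lower bounds for the problem

$$P:\quad \min_{x\in X_0} f(x),\qquad X_0=[0,1]^N .$$

A branch-and-bound algorithm for $P$ must bound $f$ on many boxes $X\subseteq X_0$. The general-purpose methods start from an expression for $f$. Interval arithmetic [15] propagates ranges through this expression, and McCormick's method [13] uses those ranges to build relaxations. The αBB method [1,2] takes the coefficients of a convexifying quadratic from interval bounds on the Hessian. All three suffer from the dependency problem: repeated occurrences of a quantity are bounded as if they varied independently. Rewriting the expression can help considerably, as Hladík [9] demonstrated for αBB.

Kazazakis and Adjiman [11] investigated whether a transformation of $f$ can make such bounds *arbitrarily* tight. They applied αBB to the μ-subenergy function

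$$S(x)=-\ln\bigl(1+e^{-\mu(f(x)-f^*)}\bigr). \tag{1}$$

With exact eigenvalue bounds, the resulting lower bound on a box where $f>f^*$ approaches the true minimum as $\mu$ grows. With interval bounds they met a circularity: the interval calculation shows that $S$ is flat only when it could already fathom the box. They left open the search for further transformations and for a rigorous $\boldsymbol\alpha$ that benefits from them.

This raises a general question. *How many transformations does it take to make rigorous bounds arbitrarily tight?*

It is not evident that the number must grow with the accuracy. By Kolmogorov's theorem [12], every continuous $f$ can be written with $O(N^2)$ additions and continuous univariate transformations. The obstructions known to us concern exact ranges and restricted operations. Nguyen et al. [16] treat smooth operations of one or two arguments, and Mirman et al. [14] treat ReLU networks. On the positive side, Baader et al. [3] and Wang et al. [20] construct networks whose interval extensions are accurate to $\epsilon$ on all boxes. These constructions enumerate grid cells, so their size is a power of $1/\epsilon$.

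In this paper we show that, in fixed dimension and in the worst case, the answer is a power of $\log(1/\epsilon)$.

1. For $N\ge3$, some $C^\infty$ function needs at least $(\log1/\epsilon)^{1/3-o(1)}$ operations (Theorem 2). The operations may be discontinuous and may depend on $f$ and $\epsilon$. The only restriction is that each has at most $N-1$ arguments. This restriction is necessary, since otherwise $f$ itself is an operation.
2. Every Lipschitz function needs only $O(\log^{2N}1/\epsilon)$ operations of one or two arguments. For analytic functions, a polylogarithmic bound holds with sums, affine maps, minima and maxima alone (Theorem 3).
3. For $C^2$ objectives, corresponding bounds hold for transformed αBB with interval Hessians on sub-optimal boxes (Theorems 4 and 5).

The first result also answers a question of Filmus, Hrubeš and Lauria [7], a monotone form of Hilbert's thirteenth problem. They asked whether every non-decreasing function of several variables is a composition of non-decreasing functions of at most two variables. Hrubeš and Pudlák [10] obtained such compositions on finite domains, with size polylogarithmic in the size of the domain. Corollary 2 gives a negative answer in six variables.

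Our upper bound for Lipschitz functions is an application of the construction in [10]. The new step in Theorem 3 is the removal of the arbitrary univariate functions used there. For this we use folding maps, as in [21], and a device related to Berkowitz's treatment of slice functions [5]. Our lower bound follows the general plan of the approximation method [17,18], together with a counting argument of the kind used in multiparty communication [4].

Section 2 defines the model. Sections 3 and 4 contain the lower and upper bounds, and Sect. 5 applies them to αBB. An example is given in Sect. 6 and conclusions in Sect. 7.

## 2 Dependence of interval bounds on the form of an expression

### 2.1 Preliminaries

Boxes $X=[x^L,x^U]\subseteq X_0$ may be degenerate. The minimum of $f$ on $X_0$ is $f^\dagger$. Constants implied by $O(\cdot)$ may depend on $N$ and $f$.

**Definition 1** An *expression* $E$ of *size* $n$ is a list consisting of the variables $x_1,\dots,x_N$ followed by $n$ *operations*

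$$g=\phi_g(u_1,\dots,u_r).$$

The $u_j$ are earlier entries, and $\phi_g$ is a real function defined at least at the arguments that occur for $x\in X_0$. The last operation is the output, also written $E$. The *natural interval extension* is

$$[x_i](X)=[x_i^L,x_i^U],\qquad [g](X)=\operatorname{conv}\phi_g\bigl([u_1](X)\times\dots\times[u_r](X)\bigr).$$

The endpoints of $[E](X)$ are $\underline E(X)$ and $\overline E(X)$.

Each operation is therefore credited with its exact range. An operation is *elementary* if it is $u+v$, $\min(u,v)$, $\max(u,v)$, or $cu+c'$ with constants $c,c'$. An expression is *monotone* if every $\phi_g$ is non-decreasing in each argument.

**Definition 2** An expression is *$\epsilon$-tight from below* for $f$ if $|\underline E(X)-\min_Xf|\le\epsilon$ on every box. It is *$\epsilon$-tight* if also $|\overline E(X)-\max_Xf|\le\epsilon$ on every box.

In either case $\underline E(X)-\epsilon$ is a rigorous lower bound with error at most $2\epsilon$. We do not require $E=f$, although Corollary 3 achieves this too.

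### 2.2 Motivation

On $[0,1]$, the expression $2x-x^2$ has interval extension $[-1,2]$, while its range is $[0,1]$. The subtraction uses opposite endpoints for the two occurrences of $x$. A monotone expression $\Psi$ has no such defect, since induction gives

$$[\Psi](X)=[\Psi(x^L),\Psi(x^U)].$$

A general function can be reduced to a monotone one by doubling the variables. We use the max–min extension of modal interval analysis [8]. For $u,v\in X_0$, let $Y_i$ be the interval with endpoints $u_i$ and $1-v_i$, and let $I=\{i:u_i+v_i>1\}$. Define

$$F(u,v)=\max_{x_i\in Y_i,\ i\in I}\ \ \min_{x_i\in Y_i,\ i\notin I} f(x). \tag{2}$$

**Lemma 1** *If $f$ is continuous, then $F$ is continuous and non-decreasing. If $f$ is Lipschitz, so is $F$. If a monotone expression $\Psi$ satisfies $|\Psi-F|\le\epsilon$ on $[0,1]^{2N}$, then $E(x)=\Psi(x,\mathbf 1-x)$ is $\epsilon$-tight for $f$.*

*Proof* As $u_i$ or $v_i$ increases, $Y_i$ shrinks while it is under the minimum and grows while it is under the maximum. At the transition it is a point, and its placement is irrelevant. This gives monotonicity. Moving one endpoint by $t$ changes (2) by at most the modulus of continuity of $f$ at $t$ on either side of the transition. This gives both regularity statements.

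Finally, $[E](X)$ has endpoints $\Psi(x^L,\mathbf 1-x^U)$ and $\Psi(x^U,\mathbf 1-x^L)$. The values of $F$ at these arguments are $\min_Xf$ and $\max_Xf$. □

## 3 A lower bound on the number of operations

We construct sub-optimal boxes with many different aspect ratios. Recognising one of them requires information from all $N$ coordinates. The proof shows that a single operation can retain useful information from several coordinates at only a small fraction of the aspect ratios.

### 3.1 Marked boxes

Fix $N\ge3$, and let $n$ be sufficiently large in terms of $N$. Set

$$m=8N^2n,\qquad T=\lceil2Nn\log_2n\rceil,\qquad q=2^{2nT},$$

$$\delta=m^{-N-2},\qquad W=\bigl(2N(T+1)\bigr)^n,\qquad \rho=\tfrac14\bigl(N2^{T+1}\bigr)^{-n}.$$

Since $N\log_2W=(1+o(1))Nn\log_2n$, we have

$$2^T>W^N\delta^{1-2N}. \tag{3}$$

Let $\Sigma=\{0,\dots,q-1\}$. A subset of $\Sigma^N$ is *simple* if there are a coordinate $j$ and an ordering of $\Sigma$ such that every line in direction $j$ meets the subset in an initial segment. In particular, a set is simple if membership does not depend on one of the coordinates.

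**Lemma 2** *There is a set $D\subseteq\Sigma^N$ with $|D|\le q^N/(4m^N)$ that meets every intersection of at most $2n+1$ simple sets having at least $\rho q^N$ elements.*

*Proof* Include each element in $D$ independently with probability $\eta=1/(8m^N)$. By Markov's inequality, the size bound holds with probability at least $1/2$.

There are at most $N\,q!\,(q+1)^{q^{N-1}}\le\exp(3q^{N-1}\ln q)$ simple sets. The probability that $D$ misses one of the specified intersections is therefore at most

$$\exp\Bigl(q^{N-1}\bigl(3(2n+1)\ln q-\eta\rho q\bigr)\Bigr).$$

Here $\eta\rho q=2^{nT}/(32m^N(2N)^n)$, so this probability tends to zero as $n$ grows. □

Divide a cube $Q\subseteq X_0$ into $q^{mN}$ equal closed *pixels*. Using base-$q$ digits, index the pixels by $\Omega=(\Sigma^m)^N$. Thus $y_{i,l}$ is digit $l$ of coordinate $i$ of pixel $y$.

A *shape* is a vector $s\in\{1,\dots,m\}^N$. For a pixel $y$ we use the following terms.

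- The *cell* $X_s(y)$ consists of the pixels sharing with $y$ the first $s_j$ digits of each coordinate $j$.
- Its *parent* consists of the pixels sharing the first $s_j-1$ digits of each coordinate $j$.
- Its *key* is $a_s(y)=(y_{1,s_1},\dots,y_{N,s_N})$. The key identifies the cell within its parent.
- Its *$i$-th slab* consists of the pixels of the parent whose key has $i$-th entry $y_{i,s_i}$.

We identify a cell with the box formed by its pixels. A cell is *marked* if its key lies in $D$. A pixel is *marked* if it belongs to a marked cell of some shape. There are $m^N$ shapes, so at most a quarter of the pixels are marked.

### 3.2 Short expressions cannot fathom all marked boxes

**Lemma 3** *Let a product of $N$ finite sets be partitioned, and let $y$ be a uniformly random element. Let $\nu(y)$ be the fraction of the product occupied by the class of $y$. Let $\nu_j(y)$ be the fraction of the line through $y$ in direction $j$ occupied by that class. Then*

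$$\prod_j\nu_j(y)\le\delta^{1-N}\nu(y)$$

*except with probability at most $(N-1)\delta$.*

*Proof* First take two factors and a class $B$ of density $\nu_B$. The fractions of the row and of the column of $y$ that lie in $B$ are independent, each with mean $\nu_B$. Hence $\mathbb E[1_B\,\nu_1\nu_2]\le\nu_B^2$. Summing over classes gives $\mathbb E[\nu_1\nu_2/\nu]\le1$, and Markov's inequality applies.

In general, for $k=1,\dots,N-1$, apply this to the product of the first $k$ factors and factor $k+1$, with the later coordinates fixed. Multiplying the resulting inequalities proves the claim. □

**Theorem 1** *Choose any one point in each pixel, and write $E(y)$ for the value of $E$ at the point chosen in $y$. Suppose that $E$ has size at most $n$ and that each operation has at most $N-1$ arguments. Then there is no number $\theta$ such that*

$$E(y)\le\theta\ \text{ for every unmarked pixel }y,\qquad \underline E(X)>\theta\ \text{ for every marked cell }X.$$

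*Proof* Suppose that $\theta$ exists. For each operation $g$, fix a total order $\le_g$ on $\Omega$ by sorting the values $g(y)$ and breaking ties arbitrarily.

The cardinality of each slab is a power of two and is at least $2^T$. For $0\le t\le T$, cut the slab into $2^t$ equal sets consecutive in $\le_g$. These are its *blocks of depth $t$* for $g$.

A *scheme* $\pi$ assigns to each operation $g$ a coordinate $i$, a depth $t$ and a position among the blocks of that depth. For a cell $X$, let $J_g(X)$ be the convex hull of the values of $g$ on the indicated block of the $i$-th slab of $X$. For a variable, put $J_{x_i}(X)=[x_i](X)$. If $g=\phi_g(u_1,\dots,u_r)$, put

$$H_g(X)=\operatorname{conv}\phi_g\bigl(J_{u_1}(X)\times\dots\times J_{u_r}(X)\bigr).$$

The scheme is *admissible* for $X$ if $J_g(X)\subseteq H_g(X)$ for every operation. Induction then gives

$$J_g(X)\subseteq[g](X). \tag{4}$$

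A pixel $y$ is *captured at $s$* if some scheme admissible for $X_s(y)$ has $E(y)\in J_E(X_s(y))$.

**Step 1. For each shape, at most a quarter of all pixels are unmarked and captured.**

Fix the shape, a parent and a scheme $\pi$. Let $\mathcal A_\pi$ be the set of keys $a$ of those cells in the parent for which $\pi$ is admissible and $\min J_E\le\theta$. By (4), $\mathcal A_\pi$ is disjoint from $D$.

Each $J_g$ depends on a single entry $a_i$. Each $H_g$ therefore depends on at most $N-1$ entries, and is independent of some $a_j$.

If $j\ne i$, the condition $J_g\subseteq H_g$ does not involve $a_j$ and defines a simple set. If $j=i$, then $H_g$ is constant on each line in direction $i$. The condition then defines an intersection of two simple sets, obtained by ordering $a_i$ by decreasing $\min J_g$ and by increasing $\max J_g$. The condition $\min J_E\le\theta$ is also simple.

Lemma 2 now gives $|\mathcal A_\pi|<\rho q^N$. There are at most $(N2^{T+1})^n$ schemes, so the sets $\mathcal A_\pi$ together contain at most a quarter of the keys. They contain the key of every unmarked captured pixel in the parent.

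**Step 2. A procedure for capturing a pixel.**

Fix $y$ and $s$. We choose the scheme one operation at a time, maintaining $g(y)\in J_g$. This holds for the variables. On reaching an operation $g$, we therefore know that $g(y)\in H_g$.

Let $B_i$ be the block of depth $T$ containing $y$ in the $i$-th slab. If $g(B_i)\subseteq H_g$ for some $i$, take the first such $i$. Choose the largest block of that slab which contains $y$ and has all its values in $H_g$. If there is no such $i$, stop and say that $y$ is *stuck at $(s,g)$*. A pixel that never gets stuck is captured.

We count the possibilities as $y$ ranges over one cell. Given the earlier choices, $H_g$ is fixed, and the pixels of a slab with values in $H_g$ form a consecutive set. A consecutive set has at most two maximal blocks of each depth: among three, the middle one could be merged with its sibling. Thus each operation has at most $2N(T+1)$ possible choices. In particular, $H_g$ has at most $(2N(T+1))^{n-1}$ possible values.

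If $y$ is stuck, each $B_i$ meets the corresponding consecutive set without being contained in it. This leaves at most two possibilities for each $B_i$. Let $\lambda$ be the $\le_g$-largest of the first elements of $B_1,\dots,B_N$. We conclude that:

*Over the pixels of one cell that are stuck at $(s,g)$, the element $\lambda$ takes at most $W$ values.*

For a stuck pixel define

$$I_{s,g}(y)=\{y'\in\Omega:\lambda\le_g y'\le_g y\}.$$

For every $i$, the intersection of this set with the $i$-th slab is contained in $B_i$.

**Step 3. Regular pixels.**

For $0\le l\le m$, let $\Lambda_{j,l}(y)$ consist of the pixels that agree with $y$ outside coordinate $j$ and in the first $l$ digits of coordinate $j$. Write $\nu_{j,l}(I)$ for the fraction of this line that lies in a set $I$.

Call $y$ *regular* if, whenever it is stuck at $(s,g)$, the set $I=I_{s,g}(y)$ satisfies

$$\nu_{j,l}(I)\ge\delta/W\qquad\text{for all }j\text{ and all }l\ge s_j, \tag{5}$$

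$$\nu_{i,s_i}(I)\prod_{j\ne i}\nu_{j,s_j-1}(I)\le\delta^{1-N}2^{-T}\qquad\text{for all }i. \tag{6}$$

Consider one instance of (5). The line lies within one cell, so at most $W$ values of $\lambda$ occur on it. For a fixed $\lambda$, only the first pixels of the line from $\lambda$ onwards in $\le_g$ can violate (5). They form a fraction at most $\delta/W$ of the line. Hence this instance fails for a fraction at most $\delta$ of all pixels.

For (6), apply Lemma 3 to the partition of the $i$-th slab into blocks of depth $T$. Its coordinate lines through $y$ are $\Lambda_{i,s_i}(y)$ and $\Lambda_{j,s_j-1}(y)$ for $j\ne i$. Within the slab, $I$ is contained in $B_i$, which has density $2^{-T}$. Hence one instance of (6) fails for a fraction at most $(N-1)\delta$.

The fraction of irregular pixels is consequently at most

$$n\,m^N(Nm+N^2)\,\delta\le 2Nn/m\le1/8 .$$

**Step 4. A regular pixel is stuck at few shapes.**

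Fix a regular pixel $y$ and an operation $g$. For any set $I\ni y$, let $\tau_j(I)$ be the least $l_0\ge0$ such that $\nu_{j,l}(I)\ge\delta/W$ for all $l\ge l_0$. It exists because $\Lambda_{j,m}(y)=\{y\}$.

Suppose that $y$ is stuck at $(s,g)$, and put $I=I_{s,g}(y)$. By (3), the right-hand side of (6) is smaller than $(\delta/W)^N$. In view of (5), for every $i$ there is therefore some $j\ne i$ with

$$\nu_{j,s_j-1}(I)<\delta/W.$$

So at least two distinct coordinates $j,j'$ have this property. Using (5) again,

$$(s_j,s_{j'})=\bigl(\tau_j(I),\tau_{j'}(I)\bigr). \tag{7}$$

As $s$ varies, the sets $I_{s,g}(y)$ are intervals of $\le_g$ with the same right endpoint $y$. They are therefore nested. Enlarging $I$ cannot increase any $\tau_j(I)$. For given $j,j'$, the pairs in (7) thus form a chain in $\{1,\dots,m\}^2$, and there are fewer than $2m$ of them.

The number of shapes at which $y$ is stuck at $g$ is at most

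$$\binom N2\cdot2m\cdot m^{N-2}\le N^2m^{N-1}.$$

Summing over operations, a regular pixel fails to be captured at a fraction at most $nN^2/m=1/8$ of the shapes.

**Conclusion.** Choose $y$ and $s$ uniformly. By Steps 3 and 4, $y$ is not captured with probability at most $1/4$. It is marked with probability at most $1/4$. By Step 1, it is unmarked and captured with probability at most $1/4$. These three events cover all cases, a contradiction. □

### 3.3 A smooth function that is hard at every small tolerance

Let $\psi$ be a $C^\infty$ function supported in $(-\frac12,\frac12)^N$, with $0\le\psi\le1$ and $\psi(0)=1$. For each large $n$, carry out the construction of Sect. 3.1 in the cube $Q_n=[2^{-n},2^{1-n}]^N$. Its pixels have centres $c_y$ and side $d_n=2^{-n}q^{-m}$, so $\ln(1/d_n)=O(n^3\ln n)$. Define

$$f_0(x)=-\sum_{n\ge n_0}\gamma_n\sum_{y\text{ unmarked in }Q_n}\psi\Bigl(\frac{x-c_y}{d_n}\Bigr),\qquad \gamma_n=e^{-n^3\ln^2n}. \tag{8}$$

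The terms have disjoint supports, and $\gamma_nd_n^{-k}\to0$ for every $k$. The series therefore converges in every $C^k$ norm, and $f_0$ is $C^\infty$.

**Theorem 2** *Let $N\ge3$. There is $c>0$ such that, for all sufficiently small $\epsilon$, every expression that is $\epsilon$-tight from below for $f_0$ and uses operations with at most $N-1$ arguments has size at least*

$$c\,\frac{(\ln1/\epsilon)^{1/3}}{(\ln\ln1/\epsilon)^{2/3}}. \tag{9}$$

*Proof* Let $n$ be the largest integer with $\gamma_n>2\epsilon$. On a marked cell $X$ of $Q_n$ we have $f_0=0$, so $\underline E(X)\ge-\epsilon$. At the centre of an unmarked pixel we have $E\le-\gamma_n+\epsilon<-\epsilon$. By Theorem 1, the size exceeds $n$. Since $(n+1)^3\ln^2(n+1)\ge\ln(1/(2\epsilon))$, the bound (9) follows. □

**Corollary 1** *For $N\ge3$, no expression built from operations with at most $N-1$ arguments gives the exact minimum of $f_0$ on every box. No family of such expressions of bounded size gives arbitrarily tight lower bounds.*

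By contrast, Kolmogorov's theorem gives an expression of size $O(N^2)$ that equals $f_0$ at every point. The obstruction lies entirely in interval evaluation.

**Corollary 2** *For $N\ge3$ there is a continuous non-decreasing function on $[0,1]^{2N}$ that is not a finite composition of non-decreasing functions of at most $N-1$ variables, even discontinuous ones. For small $\epsilon$, approximating it uniformly within $\epsilon$ by such a composition requires size at least (9), with a possibly smaller $c$.*

*Proof* Take the function $F$ associated with $f_0$ by (2). By Lemma 1, an approximating composition gives an $\epsilon$-tight expression for $f_0$ with only $N$ further operations. Apply Theorem 2. □

## 4 Construction of arbitrarily tight expressions

By Lemma 1, it is enough to approximate $F$ by a monotone expression. We first solve the corresponding problem on a grid. Part (a) below, and the recursion in Step 3, are adapted from [10].

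**Lemma 4** *Fix $k\ge2$. Let $G:\{0,\dots,2^b-1\}^k\to\mathbb Z_{\ge0}$ be non-decreasing.*

*(a) Some monotone expression of size $O(b^k)$ agrees with $G$ on the grid. It uses elementary operations and continuous increasing univariate functions.*

*(b) If a Boolean circuit of size $\sigma$ computes $G$ in binary, then some monotone expression of size $O(b^k(\sigma+b))$ agrees with $G$ on the grid and uses only elementary operations.*

*Proof* All identities are meant at grid points $z$, and "computed" means computed by monotone operations.

**Step 1. Rounding.** Let $w\in\{0,\dots,2^b-1\}$ have been computed. Start with $e=w$ and apply $e\mapsto\min(e,2^t-e)$ for $t=b,\dots,1$. These folds preserve parity and end at $w\bmod2$.

The folds are not monotone, but their action on $U=w+e$ and $V=w-e$ is:

$$(U,V)\mapsto\bigl(\min(U,V+2^t),\ \max(V,U-2^t)\bigr). \tag{10}$$

Starting from $(2w,0)$, we obtain $V/2=\lfloor w/2\rfloor$ in $O(b)$ operations. Hence $O(b^2)$ operations compute all the functions

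$$p_{i,t}=\lfloor z_i/2^t\rfloor,\qquad 1\le i\le k,\quad 0\le t\le b .$$

**Step 2. Functions of the rounded variables.** If $C$ has been computed, say that $h$ is *carried by* $C$ when $h+KC$ has been computed for some constant $K\ge0$. We can always increase $K$ by adding a multiple of $C$. Therefore sums, minima, maxima and non-decreasing affine images of carried functions are carried, at a cost of $O(1)$ operations each.

Put $c_{i,0}=z_i$, and put $c_{i,t}=2^tp_{i,t}+2^{t-1}$ for $t\ge1$. For $\mathbf t\in\{0,\dots,b\}^d$ with $0\le d\le k$, define

$$C_{\mathbf t}=\sum_{i\le d}p_{i,t_i},\qquad G_{\mathbf t}=G(c_{1,t_1},\dots,c_{d,t_d},z_{d+1},\dots,z_k).$$

We shall make every $G_{\mathbf t}$ carried by $C_{\mathbf t}$. For $d=0$ this means that $G$ is computed.

Begin with $d=k$, and write $p_i=p_{i,t_i}$. Then $G_{\mathbf t}$ is a function of $p_1,\dots,p_k$.

For (a), the integer $Z=\sum_i2^{b(i-1)}p_i$ determines all the $p_i$. For large $K$, the quantity $G_{\mathbf t}+KZ$ is a strictly increasing function of $Z$. Extend this function piecewise linearly and use it as one operation. Adding non-negative multiples of the $p_i$ gives $G_{\mathbf t}+K2^{bk}C_{\mathbf t}$. The cost is $O(1)$.

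For (b), both $p_i$ and $-p_i$ are carried by $C_{\mathbf t}$, since $C_{\mathbf t}-p_i$ is the sum of the other $p_j$. By carrying each intermediate quantity together with its negative, we can simulate any elementary expression in the $p_i$ with constant overhead. Negation exchanges the two members of a pair, and $-\max(h,h')=\min(-h,-h')$.

An elementary expression extracts the leading binary digit of a $b$-bit integer $w$ as

$$\min\bigl(1,\max(0,w-2^{b-1}+1)\bigr).$$

Subtracting its contribution and repeating gives all digits of the $c_{i,t_i}$. Boolean gates are minima, maxima and the map $w\mapsto1-w$. Thus $G_{\mathbf t}$ is carried at a cost of $O(\sigma+b)$.

**Step 3. Removing the rounding.** Let $d<k$, and suppose that all tuples of length $d+1$ have been treated. Fix $\mathbf t$ of length $d$. Write $C=C_{\mathbf t}$ and $p_t=p_{d+1,t}$. We make $G_{\mathbf t}$ carried by $C+p_t$ for $t=0,\dots,b$ in turn.

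For $t=0$ this already holds, since $G_{\mathbf t}=G_{(\mathbf t,0)}$. Suppose next that $G_{\mathbf t}+K(C+p_{t-1})$ has been computed. Write $p_{t-1}=2p_t+\beta$ with $\beta\in\{0,1\}$. Adding $KC$ shows that

$$R=G_{\mathbf t}+K\beta$$

is carried by $C+p_t$. So is $M=G_{(\mathbf t,t)}$.

We have $\beta=1$ exactly when $z_{d+1}\ge c_{d+1,t}$. Monotonicity of $G$ gives $G_{\mathbf t}\le M$ when $\beta=0$, and $G_{\mathbf t}\ge M$ when $\beta=1$. In both cases,

$$G_{\mathbf t}=\max\bigl(\min(R,M),\ R-K\bigr).$$

Hence $G_{\mathbf t}$ is carried by $C+p_t$ after $O(1)$ further operations. Since $p_b=0$, the induction ends with $G_{\mathbf t}$ carried by $C$.

There are $O(b^k)$ tuples and induction steps in total, which proves both size bounds. □

**Theorem 3** *Fix $N$ and let $0<\epsilon<1/2$.*

*(a) Every Lipschitz $f$ has an $\epsilon$-tight expression of size $O(\log^{2N}1/\epsilon)$, built from elementary operations and continuous increasing univariate functions.*

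*(b) If $f$ is real analytic on a neighbourhood of $X_0$, it has an $\epsilon$-tight elementary expression of size $O(\log^{c(N)}1/\epsilon)$. The exponent depends only on $N$.*

*Proof* Adding a constant, assume $f\ge1$. Let $\eta$ be a power of two with $\epsilon/8<\eta\le\epsilon/4$. Choose $b=O(\log1/\epsilon)$ so that, with $M=2^b-1$, the function $F$ varies by at most $\eta$ on cubes of side $1/M$.

For (a), apply Lemma 4(a) with $k=2N$ to

$$G(z)=\lfloor F(z/M)/\eta\rfloor .$$

Let $\widetilde G$ be the resulting expression. By monotonicity, its value at any real point of $[0,M]^{2N}$ lies between its values at the coordinatewise floor and ceiling. Thus $\Psi(w)=\eta\widetilde G(Mw)$ satisfies $|\Psi-F|\le2\eta$. Lemma 1 completes the proof.

For (b), the Chebyshev series of an analytic function on a cube converges geometrically (see [19]). Truncating and rounding gives a rational polynomial $p$ with $|p-f|\le\eta$ on $X_0$. Its degree and coefficient lengths are $O(\log1/\epsilon)$. Let $F_p$ be its extension (2), so that $|F_p-F|\le\eta$. Put $G(z)=\lfloor F_p(z/M)/\eta\rfloor$.

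For an integer $j$, the assertion $G(z)\ge j$ is a first-order sentence over the reals with $N$ quantified variables. For a fixed number of variables, such sentences are decidable in time polynomial in the number, degrees and coefficient lengths of the polynomials [6]. Binary search therefore computes $G$ in time polynomial in $\log1/\epsilon$. Hence $G$ has a Boolean circuit of polynomial size. Apply Lemma 4(b) and argue as before, now with error at most $3\eta$. □

**Corollary 3** *Let $f$ satisfy either hypothesis of Theorem 3, and let $E_0$ be any expression equal to $f$. Adding the number and type of operations stated there gives an $\epsilon$-tight expression that equals $f$ at every point.*

*Proof* Let $E$ be $\epsilon/2$-tight, and take

$$E_1=\max\bigl(E-\epsilon/2,\ \min(E_0,E+\epsilon/2)\bigr).$$

Since $|E-f|\le\epsilon/2$, we have $E_1=f$. The interval $[E_1](X)$ contains $f(X)$ and is contained in $[\underline E(X)-\epsilon/2,\ \overline E(X)+\epsilon/2]$. □

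**Remark 1** The expression in Theorem 3(b) contains a simulated range algorithm, and its exponent grows with $N$. We make no claim of practical efficiency. The content of Lemma 4(b) is that, in fixed dimension, interval arithmetic can reproduce any Boolean computation of the rounded function (2) with polylogarithmic overhead.

## 5 Consequences for αBB underestimators of transformed functions

Let $f\in C^2$, and let $\varphi:\mathbb R\to\mathbb R$ be strictly increasing and $C^2$. The αBB underestimator of $\varphi\circ f$ on $X$ is

$$L(x)=\varphi(f(x))+\sum_i\alpha_i(x_i^L-x_i)(x_i^U-x_i).$$

**Definition 3** A *transformed αBB method* consists of $\varphi$, expressions $h_{ij}$ equal to the second derivatives of $\varphi\circ f$, and a rule for $\boldsymbol\alpha(X)\ge0$. The rule must make $H+2\operatorname{diag}\boldsymbol\alpha(X)$ positive semidefinite for every symmetric $H$ with $H_{ij}\in[h_{ij}](X)$. The *size* of the method is the total size of the $h_{ij}$. The method is *$\epsilon$-tight on sub-optimal boxes* if

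$$\min_XL\ge\varphi\bigl(\min_Xf-\epsilon\bigr)\qquad\text{whenever }\min_Xf\ge f^\dagger+\epsilon .$$

Every such rule satisfies $2\alpha_1(X)\ge-\underline h_{11}(X)$. The lower bound below uses nothing else about it.

**Remark 2** We measure tightness by the bound, rather than by the separation distance considered in [11]. The inverse of the map in (1) is convex and increasing. The back-transformed underestimator is therefore convex and cannot approach a non-convex $f$ uniformly.

**Theorem 4** *Let $N\ge3$ and let $\epsilon$ be sufficiently small. Suppose that a transformed αBB method for $f_0$ is $\epsilon$-tight on sub-optimal boxes and uses operations with at most $N-1$ arguments. Then its size is at least (9). This holds for every $\varphi$, which may depend on $\epsilon$.*

*Proof* Choose $n$ as in Theorem 2. Put $\Delta=\varphi(0)-\varphi(-\gamma_n)$ and $\theta=-8\Delta/d_n^2$.

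A marked cell $X$ of $Q_n$ has $f_0=0\ge f^\dagger+\epsilon$ and sides of length at least $d_n$. Evaluating $L$ at its centre gives

$$\alpha_1(X)\,d_n^2/4\le\varphi(0)-\varphi(-\epsilon)<\Delta .$$

Hence $\underline h_{11}(X)>\theta$.

In an unmarked pixel, consider the segment in direction $x_1$ from the centre to the boundary. Its length is $d_n/2$. At the boundary, $\varphi\circ f_0$ has value $\varphi(0)$ and derivative zero. At the centre it has value $\varphi(0)-\Delta$. Taylor's theorem gives a point of the segment where $h_{11}=\theta$.

Apply Theorem 1 to $h_{11}$, with these points chosen in the unmarked pixels. The size exceeds $n$. □

The circularity observed in [11] therefore cannot be removed, for general $f$, by a better choice of $\varphi$ together with Hessian expressions of bounded size. Polylogarithmic rewriting does remove it.

**Theorem 5** *Fix $N$ and $f\in C^2(X_0)$, and let $0<\epsilon<1/2$. Take the transformation (1) with $f^*=f^\dagger$ and $\mu$ sufficiently large. It admits a transformed αBB method of size $O(\log^{2N}1/\epsilon)$ that is $\epsilon$-tight on sub-optimal boxes. All operations are continuous and have at most two arguments.*

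*Proof* Fix expressions for $f$ and its first and second derivatives with continuous operations of at most two arguments. They exist by [12], and their interval extensions on $X_0$ are bounded. By Corollary 3, take an $\epsilon/2$-tight expression $E_1=f$. Write the Hessian of $S$ as

$$h_{ij}=A\,\partial_{ij}f-B\,\partial_if\,\partial_jf,$$

$$A=\frac{\mu}{1+e^{\mu(E_1-f^*)}},\qquad B=\frac{\mu A}{1+e^{-\mu(E_1-f^*)}} .$$

Let $\mu\ge1$, $\ell=\underline E_1(X)$ and $w=e^{-\mu(\ell-f^*)}$. Interval evaluation gives $[A](X)\subseteq[0,\mu w]$ and $[B](X)\subseteq[0,\mu^2w]$. Gerschgorin's rule [1] therefore gives $\alpha_i=O(\mu^2w)$. Also $S\ge-w$ on $X$. Consequently

$$\min_XL\ge-C\mu^2w,$$

with $C$ independent of $X$, $\mu$ and $\epsilon$.

Choose $\mu$ so that $e^{\mu\epsilon/2}\ge2C\mu^2$. If $\min_Xf\ge f^*+\epsilon$, then $\ell-\epsilon/2\ge f^*$, and so $we^{\mu\epsilon/2}\le1$. Since $\ln(1+t)\ge t/2$ on $[0,1]$,

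$$\min_XL\ge-\tfrac12we^{\mu\epsilon/2}\ge-\ln\bigl(1+we^{\mu\epsilon/2}\bigr)=\varphi(\ell-\epsilon/2)\ge\varphi\bigl(\min_Xf-\epsilon\bigr).\qquad\square$$

## 6 Illustrative example

We return to $f(x)=2x-x^2$ on $[0,1]$. Completing the square would remove the dependency here, but the example shows how the device in (10) works without such an identity.

Put $e_0=x$ and $e_k=\min(e_{k-1},2^{1-k}-e_{k-1})$. Then $0\le e_k\le2^{-k}$, and induction gives

$$x(1-x)=\sum_{k=1}^K2^{-k}e_k+e_K(2^{-K}-e_K).$$

The last term lies in $[0,4^{-K-1}]$. Instead of computing $e_k$, compute $U_k=x+e_k$ and $V_k=x-e_k$. Starting from $U_0=2x$ and $V_0=0$, we have

$$U_k=\min(U_{k-1},V_{k-1}+2^{1-k}),\qquad V_k=\max(V_{k-1},U_{k-1}-2^{1-k}).$$

The expression

$$E_K=2^{-K}x+\sum_{k=1}^K2^{-k}U_k$$

is monotone and satisfies $0\le f-E_K\le4^{-K-1}$. It is therefore $4^{-K-1}$-tight and has size $O(K)$. Nine folding steps give an error below $10^{-6}$ on every subinterval of $[0,1]$.

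## 7 Conclusions

In fixed dimension $N\ge3$, with operations of fewer than $N$ arguments, the worst-case cost of removing the dependency problem to accuracy $\epsilon$ for Lipschitz functions lies between $(\log1/\epsilon)^{1/3-o(1)}$ and $O(\log^{2N}1/\epsilon)$. The same bounds apply on sub-optimal boxes to transformed αBB with interval Hessians for $C^2$ objectives. Rigorous and arbitrarily tight bounds can thus be obtained by transformations, as envisaged in [11], but in general their number must grow with the accuracy.

The exact exponent remains open. Our hard function is smooth but not analytic, and it is obtained probabilistically. We do not know whether a fixed polynomial can require unbounded size when arbitrary binary operations are allowed. The lower bounds also leave open the other direction proposed in [11], the calculation of a rigorous $\boldsymbol\alpha$ without interval arithmetic.
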